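# Horizon-Free Dynamic Regret with Optimal Network Cost for Distributed Online Optimization without Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization over time-varying unbalanced digraphs when each of $n$ nodes can evaluate its $m$-dimensional cost at only two points per round. Xiong, Li, You and Wu stated a dynamic regret bound of order $\sqrt T(1+\mathcal C_T)$, where $\mathcal C_T$ is the path variation of the minimizers. Under the same assumptions on the costs and the network, we obtain expected regret
$$\tilde{\mathcal O}\big(n(\sqrt m\,\tau+m^{3/2}\sqrt\tau+m^2)(1+\mathcal C_T)\big).$$
Here $\tau$ is the time needed for one network average, $T$ enters only through logarithms, and $\mathcal C_T$ need not be known. The term $\sqrt m\,\tau$ is necessary even if every node observes its whole cost function. As a consequence, we determine the minimax dynamic regret of $B$-strongly connected networks up to logarithms whenever $nB\ge m^2$. The algorithm uses a shared random seed. It comes from a minimax argument and is not computationally efficient.

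## I. Introduction

In distributed tracking, a group of nodes follows the minimizer of a changing sum of private costs. Two things make this hard: information crosses the network slowly, and a node may be able to evaluate its cost but not to differentiate it. This paper asks how much dynamic regret these two restrictions force together.

Xiong, Li, You and Wu [1] treated both restrictions on time-varying unbalanced digraphs. Their Theorem 2 states a bound of order $m\sqrt T(1+\mathcal C_T)$, which is sublinear when $\mathcal C_T=o(\sqrt T)$. For a single node with two-point feedback, the order $\sqrt{T(1+\mathcal C_T)}$ was obtained in [2], [3]. He, Jiang and Zhang [4] proved the bound $\sqrt{mT(1+\mathcal C_T)}$, which is optimal for arbitrary comparator sequences. The recent distributed bound of [5] also grows like $\sqrt T$. The bounds of order $1+\mathcal C_T$ in [2], [6] need either the whole cost function, or gradients together with smoothness and further conditions.

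Two neighbouring problems suggest that the factor $\sqrt T$ can be avoided when the comparators are minimizers. Convex function chasing has competitive ratio $\mathcal O(\sqrt{m\log T})$ when each function is revealed in full [7]. Online inverse linear optimization has regret $\mathcal O(\sqrt m)$ when the target is fixed and exact separating vectors are observed [8], [9]. In our problem no subgradient is ever observed. Nor can one be assembled from several rounds, because the costs may change arbitrarily between rounds.

**Table I.** Dynamic regret bounds. Network constants are omitted for earlier work, and the last two rows are divided by $n$.

| Reference | Network | Feedback | Costs | Order |
|---|---|---|---|---|
| [2] | one node | gradient | smooth, zero gradient at minimizers | $1+\mathcal C_T$ |
| [6] | time-varying | gradient | smooth, strongly convex | $1+\mathcal C_T$ |
| [4] | one node | two values | convex, Lipschitz | $\sqrt{mT(1+\mathcal C_T)}$ |
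| [1] | time-varying, directed | two values | convex, Lipschitz | $m\sqrt T(1+\mathcal C_T)$ |
| Theorem 2 | time-varying, directed | two values | convex, Lipschitz | $(\sqrt m\tau+m^{3/2}\sqrt\tau+m^2)(1+\mathcal C_T)$, up to logarithms |
| Theorem 3 | time-varying, directed | whole function | convex, Lipschitz | at least $\sqrt m\tau(1+\mathcal C_T)$ for large $T$ |

Our contributions are as follows.

1. We remove every power of $T$ from the bound of [1]. The average regret then vanishes whenever $\mathcal C_T=o(T/\log^cT)$, for an absolute constant $c$. This holds with the push-sum weights and the message length used in [1].
2. We show that the costs of the network and of the zeroth-order oracle add rather than multiply. Running a single-node method on blocks of $\tau$ rounds multiplies its whole bound by $\tau$. In our bound the coefficient of $\tau$ is only $\sqrt m$, which is optimal even with full information.
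3. We determine the minimax regret when $nB\ge m^2$. We also show that the independent query directions of [1] force regret of order $\sqrt T$, so the nodes must coordinate their queries.

Section II formulates the problem and Section III gives the algorithm. Section IV contains the results, Section V gives two hard instances, and Section VI concludes. The remaining proofs are in the appendices.

**Notations.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^m$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|g\|_M^2=g^{\mathrm T}Mg$, and $a_\pm=\max\{\pm a,0\}$. The standard normal density is $\varphi$, and $Z$ is a standard Gaussian vector independent of everything else. Mutual information is $I(\cdot\,;\cdot)$. The symbols $\lesssim$, $\tilde{\mathcal O}$ and $\tilde\Theta$ hide an absolute constant times an absolute power of $\log(m(T+2))$.

## II. Preliminaries and Problem Formulation

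### A. Graph Theory

In round $t$, the nodes $\mathcal V=\{1,\dots,n\}$ communicate over a digraph $\mathcal G_t$ with self-loops and weight matrix $\mathcal A_t$.

**Assumption 1.** Each $\mathcal A_t$ is column-stochastic, and its entries on the links of $\mathcal G_t$ are at least $\gamma>0$. The union of any $B$ consecutive digraphs is strongly connected.

Put $\varepsilon=(m(T+2))^{-4}$. Suppose that each node holds a vector in $[-1,1]^b$. An *averaging routine of duration $\tau$* can start in any round. After $\tau$ rounds it gives every node a vector in $[-1,1]^b$ that is within $\varepsilon^5$ of the average in each coordinate. Assumption 1 provides two such routines.

- *Flooding.* The set of nodes that know a given vector grows in every window of $B$ rounds until it equals $\mathcal V$. Hence $\tau=(n-1)B$ suffices, with $nb$ scalars per message.
- *Push-sum* [10]. This uses $b+1$ scalars per message. Its ratios evolve by row-stochastic matrices, and the average is a convex combination of the ratios. By [1, Lemma 2], a product of $\tau$ of these matrices is entrywise within $C_0\lambda_0^\tau$ of a rank-one stochastic matrix, where $C_0$ and $\lambda_0<1$ can be taken to depend only on $n,B,\gamma$. The error is at most $2nC_0\lambda_0^\tau$, so $\tau=\mathcal O(\log(nC_0/\varepsilon)/(1-\lambda_0))$ suffices.

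### B. Problem Formulation

In round $t=0,\dots,T$, node $i$ chooses $x_{i,t}\in\Omega$. It evaluates $f_{i,t}$ there and at one other point of $\Omega$, and then sends one message to its out-neighbours. The costs are arbitrary but fixed in advance.

**Assumption 2.** The set $\Omega$ is closed and convex, with $r\mathbb B\subseteq\Omega\subseteq R\mathbb B$ and $r>0$. Each $f_{i,t}$ is convex and $G$-Lipschitz on $\Omega$.

Let $F_t=\sum_if_{i,t}$. As in [1], take any selection $x_t^\star\in\arg\min_\Omega F_t$ and define
$$\mathcal R_j^d(T)=\sum_{t=0}^T\mathbb E\big[F_t(x_{j,t})-F_t(x_t^\star)\big],\qquad \mathcal C_T=\sum_{t=0}^{T-1}\|x_{t+1}^\star-x_t^\star\|.$$

The nodes know $\Omega,G,T,\tau$ and share a random seed. One node could draw the seed and flood it, at an extra regret of at most $2nGR(n-1)B$. We rescale so that $G=R=1$, except in the statements of Theorems 2 and 3.

## III. Algorithm Development

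Fix an integer $b\in[m,m^2]$. A *slot* consists of $p=\lceil\tau/b\rceil$ consecutive rounds, and a *stage* consists of $b$ slots. Set
$$\nu=\varepsilon^4,\qquad \mu_1=\varepsilon r/2,\qquad \mu_2=\nu\mu_1/(2m),\qquad \bar k=\lceil (T+1)/b\rceil .$$
Then $(\bar kb)^2\varepsilon\le1$. Fix a finite $\varepsilon$-net $\mathcal N$ of $(1-\varepsilon)\Omega$ and a finite $\nu$-net $\mathcal U$ of the unit sphere.

The nodes simulate the following *stage game*. An instance $\omega$ consists of convex $1$-Lipschitz functions $H_{k,s}$ on $\Omega$, points $X_k\in\Omega$, and numbers $\delta_k\ge0$, for $k\le\bar k$ and $s\le b$. They satisfy
$$H_{k,s}(X_k)\le\min_\Omega H_{k,s}+\delta_k .$$
The size of the instance is $|\omega|=1+\sum_k\|X_{k+1}-X_k\|+\sum_k\delta_k$.

At stage $k$ the player chooses a centre $c_k\in\mathcal N$ and directions $v_{k,1},\dots,v_{k,b}\in\mathcal U$. The decision is $x_k=c_k+\mu_1\zeta_k$, with $\zeta_k$ uniform on $\mathbb B$. The player then receives the reports
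$$\hat y_{k,s}=\nu\lfloor y_{k,s}/\nu+\xi_{k,s}\rfloor,\qquad y_{k,s}=\frac{H_{k,s}(x_k+\mu_2v_{k,s})-H_{k,s}(x_k)}{\mu_2},\tag{1}$$
with $\xi_{k,s}$ uniform on $[0,1]$. All these draws are independent. The query points are feasible because $c_k+2\mu_1\mathbb B\subseteq\Omega$.

A *rule* maps earlier reports to the next centre and directions. There are finitely many rules. For a distribution $\pi$ on rules, let
$$\mathrm{Loss}(\pi,\omega)=\mathbb E\sum_{k,s}\big[H_{k,s}(x_k)-H_{k,s}(X_k)\big].$$
Let $\pi^\star$ minimize $\sup_\omega \mathrm{Loss}(\pi,\omega)/|\omega|$. A minimizer exists by lower semicontinuity, and it depends only on $\Omega,T,b$.

**Algorithm 1** (at node $i$).

1. Draw a rule from $\pi^\star$ with the shared seed. Run one copy of it on the odd stages and another on the even stages.
2. At the start of stage $k$, obtain $c_k$ and the $v_{k,s}$ from the appropriate copy. Draw $\zeta_k$ with the shared seed, and play $x_k$ throughout the stage.
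3. In slot $s$, record the mean of $[f_{i,t}(x_k+\mu_2v_{k,s})-f_{i,t}(x_k)]/\mu_2$ over its $p$ rounds.
4. During stage $k+1$, average these $b$ numbers over the network. Round the results as in (1), using shared $\xi_{k,s}$, and give them to the copy that played stage $k$.

The algorithm relates to earlier methods as follows.

(a) All nodes query the same two points. Their average is therefore a difference quotient of the global cost, and disagreements between local costs cancel.

(b) Blocking, interleaved copies, and two perturbation radii are known devices, used in [11], [12] and [13] respectively.

(c) We bound the value of the game through Bayesian regret and information gain, following [14], [15]; see also [16] for changing optima. The new ingredient is the inequality in Theorem 1, for a batch of $b$ queries to different functions.

## IV. Convergence Analysis

### A. Preliminary Results

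We may assume that $\varepsilon$ is below an absolute constant, since otherwise $T$ is bounded and the upper bounds are trivial. Let $K=c_0\sqrt{\log(1/\varepsilon)}$, with $c_0$ a large absolute constant.

Call an event *negligible* if its probability is at most $\varepsilon^{100}$. By Gaussian concentration, $\{\|PZ\|>K\|P\|_F\}$ is negligible for any fixed matrix $P$, and so is a union of $1/\varepsilon$ such events. Whenever we discard a negligible event, the variable concerned has $L^2$ norm at most $\varepsilon^{-40}$. Its mean then changes by at most $\varepsilon^{10}$, which we absorb in the terms containing $\varepsilon$.

We measure information at all scales, in the spirit of chaining [17]. Define
$$\mathcal D=\{2^l\varepsilon:\ l=0,1,\dots,\ 2^l\varepsilon\le4m\},\qquad \mathcal I(X;Y)=\sum_{\sigma\in\mathcal D}\sigma\,I(X+\sigma Z;Y).$$
Note that $|\mathcal D|\lesssim1$. The first lemma limits the total information that can be gained about a moving point.

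**Lemma 1.** Let $X_1,\dots,X_{\bar k}\in\mathbb B$ be finitely valued, and let $Y_1,\dots,Y_{\bar k}$ be arbitrary random variables. Then
$$\sum_k\mathcal I(X_k;Y_k\mid Y_1,\dots,Y_{k-1})\lesssim\sqrt m\Big(1+\mathbb E\sum_k\|X_{k+1}-X_k\|\Big).$$

*Proof:* See Appendix A. ∎

In the next three lemmas, $X$ is finitely valued, $\mathbb EX=0$ and $\|X\|\le2$. The variable $X'$ is a copy of $X$ independent of everything else, and $J\ge\mathcal I(X;Y)+\varepsilon$.

**Lemma 2.** Suppose that $\phi\ge0$, $\phi(0,y)=0$, and $|\phi(x,y)-\phi(x',y)|\le\|P(y)(x-x')\|$ with $\|P(y)\|_F\le L$. Then
$$\mathbb E\phi(X,Y)\lesssim\mathbb E\phi(X',Y)+LJ,$$
and the same holds with $X$ and $X'$ exchanged.

**Lemma 3.** If $h$ is a function of $Y$ with $\|h\|\le L$, then
$$\mathbb E\langle h,X\rangle\lesssim LJ+\sqrt{J\,\mathbb E\big[\|h\|\langle h,X\rangle_-\big]}.$$

**Lemma 4** (Lewis position [18]). There is a matrix $M\succeq0$, whose range is the span of the support of $X$, such that $\ell(x)=\|x\|_{M^\dagger}$ satisfies
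$$\mathbb E\ell(X)\le1,\qquad \mathbb E\frac{\langle g,X\rangle^2}{\ell(X)}\ge\frac{\|g\|_M^2}{m},\qquad \|g\|_M\le2m\|g\|$$
for all $g$. Here $M^\dagger$ is the pseudoinverse and $0/0=0$.

*Proof of Lemmas 2–4:* See Appendix B. ∎

### B. Dynamic Regret Analysis

Think of $X$ as the minimizer minus its posterior mean, and of $g_s$ as the negative gradient in slot $s$. Optimality makes $\langle g_s,X\rangle$ almost nonnegative. The next theorem bounds the regret of one stage by the information gained in it, with no additive variance term.

**Theorem 1.** Let $m\le b\le m^2$. Let $(X,\delta,g_1,\dots,g_b)$ be random, with $X$ and $M$ as in Lemma 4, $\delta\ge0$, $\|g_s\|\le1$ and $\langle g_s,X\rangle\ge-\delta$. Independently draw $\beta_s$ uniformly from $\mathcal D$ and $u_s\sim N(0,I)$, and put
$$d_s=(I+M/\beta_s^2)^{1/2}u_s,\qquad \psi_s=\operatorname{sign}\langle g_s,d_s\rangle\,\mathbf 1\{|\langle g_s,d_s\rangle|>2K\}.$$
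Then, for $Y=(\beta_s,u_s,\psi_s)_{s\le b}$,
$$\mathbb E\sum_{s=1}^b\langle g_s,X\rangle\lesssim m\sqrt b\,\big(\mathcal I(X;Y)+\mathbb E\delta+m\varepsilon\big).$$

*Proof:* See Appendix C. ∎

The left side has $b$ terms, while the coefficient on the right grows only like $\sqrt b$. This is why long stages remove the dimension factor caused by the oracle.

**Theorem 2 (Dynamic Regret Bound).** Suppose Assumptions 1–2 hold, and let $m\le b\le m^2$. With any averaging routine of duration $\tau$, Algorithm 1 satisfies, for every node $j$,
$$\mathcal R_j^d(T)\lesssim nG(R+\mathcal C_T)\,m^{3/2}\Big(\frac{\tau}{\sqrt b}+\sqrt b\Big).\tag{2}$$
In particular, $b=\min\{\max\{\tau,m\},m^2\}$ gives
$$\mathcal R_j^d(T)\lesssim nG(R+\mathcal C_T)\big(\sqrt m\,\tau+m^{3/2}\sqrt\tau+m^2\big).\tag{3}$$

*Proof:* See Appendix D. ∎

The last factor in (3) is $\mathcal O(\sqrt m\,\tau+m^{5/2})$. With flooding, the bound is polynomial in $n$ and $B$ and does not involve $\gamma$. Charging the second query point instead of the first changes the regret by at most $nGR$.

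**Remark 1.** With $b=m$ and push-sum, a message has $m+1$ scalars, as in [1], and (2) becomes $\tilde{\mathcal O}(nm(\tau+m)(1+\mathcal C_T))$. The bound of [1] is below the trivial bound $2n(T+1)$ only if $\tau+m\lesssim\sqrt{T+1}$. So, up to logarithms, (2) is at least as good wherever that bound is informative.

As printed, the constants in [1, Theorem 2] also contain the smoothness constant $mG/\mu$, which has order $\sqrt T$ for the prescribed $\mu$. Our comparisons use the stronger reading in which this factor is constant.

### C. Discussion

The term $\sqrt m\,\tau$ is caused by communication alone. For a budget $C\ge0$ and $T\ge1$, put $S=1+C/R$ and
$$\mathcal M=nGR\min\big\{T,\ \sqrt{nBTS},\ \sqrt m\,nBS\big\}.$$

**Theorem 3.** Let $n\ge2$, and allow shared randomness, messages of any length, and knowledge of $C$.

(a) For every algorithm, some problem satisfying Assumptions 1–2 and $\mathcal C_T\le C$ has $\max_j\mathcal R_j^d(T)\ge c\mathcal M$, where $c>0$ is absolute. This holds even if each node observes its whole cost function after deciding.

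(b) If $nB\ge m^2$, the minimax regret over these problems with two-point feedback is $\tilde\Theta(\mathcal M)$.

*Proof:* See Section V-A for (a) and Appendix E for (b). ∎

Thus, when $nB\ge m^2$, two function values per round are as useful in the worst case as the whole function, up to logarithms. We do not determine the minimax regret when $nB<m^2$.

## V. Examples

Both examples are analytical; we report no simulations.

### A. Example I: A Slow Directed Ring

We prove Theorem 3(a) by combining the hypercube construction of [19] with a delay argument like that of [11].

Let $\Omega=\mathbb B$. The links $i\to i+1 \pmod n$ are present, with weight $1/2$, only in rounds $t\equiv B-1\pmod B$. Assumption 1 holds.

Divide time into epochs of $\ell_0=\lceil n/2\rceil B$ rounds, and group $a\le m$ epochs into a phase. For each of the first $P=1+\lfloor C/2\rfloor\ge S/3$ phases, draw $\theta$ independently and uniformly from $\{\pm a^{-1/2}\}^a\times\{0\}^{m-a}$. In epoch $l$ of that phase, the nodes $i\le\lfloor n/2\rfloor$ have cost $|x_l-\theta_l|$. All other costs are zero.

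Select $x_t^\star=\theta$ in each phase, and keep its last value afterwards. Then $\mathcal C_T\le2(P-1)\le C$.

The value $\theta_l$ needs at least $\lceil n/2\rceil$ hops to reach node $n$. That node's decisions during epoch $l$ are therefore independent of $\theta_l$. Its expected regret is at least
$$\lfloor n/2\rfloor\,a^{-1/2}\min\{T+1,\ Pa\ell_0\}.$$
Taking $a=\min\{m,\lceil(T+1)/(P\ell_0)\rceil\}$ makes this at least
$$\lfloor n/2\rfloor\min\big\{T,\ \sqrt{TP\ell_0/2},\ \sqrt m\,P\ell_0\big\}\ge c\mathcal M .$$
Some fixed realization of the signs attains this bound. ∎

### B. Example II: Independent Directions

Let $n\ge2$, $m\ge4$ and $\Omega=\mathbb B$. Suppose, as in [1], that each node uses only difference quotients along its own independent uniform directions. We show that every such algorithm has regret of order at least $\sqrt T$ on an instance with $\mathcal C_T=0$.

Fix a unit vector $e$, a number $\alpha\in(0,1/2]$ and a uniform sign $\theta$. Let the $w_t$ be independent with density $f^2$, where $f\ge0$ is smooth and supported in $\mathbb B/2$. Put
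$$f_{1,t}(x)=\langle w_t-\alpha\theta e,x\rangle,\qquad f_{2,t}(x)=-\langle w_t,x\rangle,$$
and let the other costs vanish. The minimizer is always $\theta e$, and the observations do not depend on the decisions.

Let $\vartheta$ be the angle between the directions of nodes 1 and 2. Flipping $\theta$ has the same effect on their observations as shifting $w_t$ by a vector of norm at most $2\alpha/\sin\vartheta$. The squared Hellinger distance per round is thus at most $4\alpha^2\|\nabla f\|_{L^2}^2\,\mathbb E\sin^{-2}\vartheta$, which is finite for $m\ge4$.

For $\alpha=c_m/\sqrt{T+1}$ with $c_m>0$ small, the two laws of all observations have total variation distance at most $1/2$. Hence $\mathbb E\langle\theta e,x_{j,t}\rangle\le1/2$, and the expected regret is at least $c_m\sqrt{T+1}/2$. ∎

## VI. Conclusions

With coordinated two-point queries, dynamic regret over time-varying unbalanced digraphs is linear in the path variation and polylogarithmic in the horizon. On slow networks it matches the full-information lower bound up to logarithms. Two questions remain open: whether the terms $m^{3/2}\sqrt\tau+m^2$ can be reduced, and whether a polynomial-time rule attains (3).

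## Appendix A

*Proof of Lemma 1.* We use a form of the Wasserstein continuity of entropy [20]. Let $\mathsf h$ denote differential entropy. For finitely valued $X,\tilde X\in\mathbb B$, let $W_a=X+a(\tilde X-X)+\sigma Z$ have density $p_a$. Since $\nabla\log p_a(W_a)=-\mathbb E[Z\mid W_a]/\sigma$ and $\mathbb E(\partial_a\log p_a)(W_a)=0$,
$$\sigma\frac{d}{da}\mathsf h(W_a)=\mathbb E\big\langle\mathbb E[Z\mid W_a],\tilde X-X\big\rangle\le K\sqrt m\,\mathbb E\|\tilde X-X\|+2\,\mathbb E(\|Z\|-K\sqrt m)_+ .\tag{4}$$
The last term is at most $\varepsilon$.

Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$, and set $X_0=X_{\bar k+1}=0$. Rearranging the entropies gives
$$\sum_{k=1}^{\bar k}I(X_k+\sigma Z;Y_k\mid\mathcal F_{k-1})=\sum_{k=0}^{\bar k}\big[\mathsf h(X_{k+1}+\sigma Z\mid\mathcal F_k)-\mathsf h(X_k+\sigma Z\mid\mathcal F_k)\big].$$
Bound each difference by integrating (4) over $a\in[0,1]$, conditionally on $\mathcal F_k$. Then multiply by $\sigma$, sum over $\mathcal D$, and use $\bar k\varepsilon\le1$. ∎

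## Appendix B

Let $\mathsf P_\sigma$ and $\mathsf Q_\sigma$ be the laws of $(X+\sigma Z,Y)$ and $(X'+\sigma Z,Y)$. Their Kullback–Leibler divergence is $I_\sigma=I(X+\sigma Z;Y)$, which bounds $\int(\sqrt{d\mathsf P_\sigma}-\sqrt{d\mathsf Q_\sigma})^2$. The triangle inequality in $L^2$ gives, for every event $E$,
$$\mathsf P_\sigma(E)\le2\mathsf Q_\sigma(E)+2I_\sigma,\qquad \mathsf Q_\sigma(E)\le2\mathsf P_\sigma(E)+2I_\sigma.\tag{5}$$
Let $\Phi_\sigma(x)$ be a function of $x+\sigma Z$, of $Y$, and of independent randomness. Applying Cauchy–Schwarz at each scale, and then across scales, gives
$$\sum_\sigma|\mathbb E\Phi_\sigma(X)-\mathbb E\Phi_\sigma(X')|\le\Big(2J\sum_\sigma\frac{\mathbb E\Phi_\sigma(X)^2+\mathbb E\Phi_\sigma(X')^2}{\sigma}\Big)^{1/2}.\tag{6}$$

*Proof of Lemma 2.* Scale so that $L=1$. Then $\phi(X,Y)$ and $\phi(X',Y)$ lie in $[0,2]$. Outside a negligible event, adding $\sigma Z$ changes $\phi$ by at most $K\sigma$. Applying (5) to $\{\phi>2K\sigma\}$ gives
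$$\Pr\{\phi(X,Y)>3K\sigma\}\le2\Pr\{\phi(X',Y)>K\sigma\}+2I_\sigma+3\varepsilon^{100}.$$
Multiply by $3K\sigma$ and sum over $\sigma$. The claim follows because, for $a\in[0,2]$,
$$a\le3K\varepsilon+3K\sum_\sigma\sigma\mathbf 1\{a>3K\sigma\},\qquad K\sum_\sigma\sigma\mathbf 1\{a>K\sigma\}\le2a .$$
The other direction is symmetric. ∎

*Proof of Lemma 3.* Scale so that $L=1$. Write $h=\|h\|e$ with $e$ a unit vector, and let $\mathrm{st}_\sigma(a)=\operatorname{sign}(a)(|a|-2K\sigma)_+$. With an independent standard normal $z$, put
$$\Phi_\sigma(x)=\|h\|\big[\mathrm{st}_\sigma(\langle e,x+\sigma Z\rangle)-\mathrm{st}_{2\sigma}(\langle e,x+\sigma Z\rangle+\sqrt3\sigma z)\big].$$
The noise in the second term has standard deviation $2\sigma$. For $\|x\|\le2$, the means over $(Z,z)$ therefore telescope to $\langle h,x\rangle+\mathcal O(K\varepsilon)$.

Outside a negligible event, $|\Phi_\sigma(x)|\le4K\sigma\|h\|\,\mathbf 1\{|\langle e,x\rangle|>K\sigma\}$. Hence $\sum_\sigma\Phi_\sigma(x)^2/\sigma\lesssim\|h\|\,|\langle h,x\rangle|$. Since $\mathbb E\langle h,X'\rangle=0$, inequality (6) yields
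$$\mathbb E\langle h,X\rangle\lesssim J+\sqrt{J\,\mathbb E\big[\|h\|(|\langle h,X\rangle|+|\langle h,X'\rangle|)\big]}.$$
Lemma 2 gives $\mathbb E\|h\||\langle h,X\rangle|\lesssim\mathbb E\|h\||\langle h,X'\rangle|+J$. Because $X'$ is centred and independent of $h$, a second use of Lemma 2 gives
$$\mathbb E\|h\||\langle h,X'\rangle|=2\,\mathbb E\|h\|\langle h,X'\rangle_-\lesssim\mathbb E\|h\|\langle h,X\rangle_-+J .$$
Substituting these two bounds proves the lemma. ∎

*Proof of Lemma 4.* If $X=0$, take $M=0$. Otherwise work on the span of the support, of dimension $d\le m$. The function $\log\det\Psi-d\,\mathbb E\|\Psi X\|$ has a unique maximizer among positive definite $\Psi$. By polar decomposition, this also maximizes it among all matrices of positive determinant. Stationarity gives
$$\mathbb E\big[\Psi XX^{\mathrm T}\Psi/\|\Psi X\|\big]=I/d .$$
Take $M=\Psi^{-2}$, extended by zero. The trace of this identity gives $\mathbb E\ell(X)=1$, and the identity itself gives the second claim. Finally, $|\langle g,X\rangle|\le\|g\|_M\ell(X)$ implies $\|g\|_M^2/m\le2\|g\|\|g\|_M$. ∎

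## Appendix C

*Proof of Theorem 1.* Call $(X,\delta,g_1,\dots,g_b)$ the *data*; we may assume $\delta\le2$. Define
$$J=\mathcal I(X;Y)+\mathbb E\delta+m\varepsilon,\qquad \Lambda=m\sqrt b,\qquad \mathcal L=\mathbb E\sum_s|\langle g_s,X\rangle|,$$
$$V=\Lambda J+\frac1m\mathbb E\sum_s\|g_s\|_M,\qquad \Delta=\sqrt{\Lambda JV}.$$
Then $\max\{b,m^{3/2}\}\le\Lambda$ and $\Lambda J\le\Delta\le V$. We prove $\mathcal L\lesssim\Delta$ with a linear statistic, and $V\lesssim\Delta$ with a quadratic one.

**Step 1: Reduction to one scale.** For $\beta\in\mathcal D$, let $\mathcal S_\beta=\{s:2K\beta<\|g_s\|_M\le4K\beta\}$. By Lemma 4, an index in none of these sets has $\|g_s\|_M\le2K\varepsilon$. Such indices contribute at most $2Kb\varepsilon$ to each of $\mathcal L$ and $V$.

Fix $\beta$, and put $D=(I+M/\beta^2)^{1/2}$, $U=D^{-1}X$ and $U'=D^{-1}X'$. Then $\|U\|\le\min\{2,\beta\ell(X)\}$. Since $D^{-1}\preceq I$, the variable $U+\sigma Z$ can be simulated from $X+\sigma Z$ by applying $D^{-1}$ and adding independent noise. Thus $\mathcal I(U;Y)\le\mathcal I(X;Y)$, and Lemmas 2–3 and (6) apply to $U$.

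Ignore indices with $g_s=0$, and set
$$e_s=\frac{Dg_s}{\|Dg_s\|},\qquad \kappa_s=\frac{2K}{\|Dg_s\|},\qquad z_s=\langle e_s,u_s\rangle,\qquad a_s=\frac{2\kappa_s\varphi(\kappa_s)}{|\mathcal D|}.$$
We have $\langle e_s,U\rangle=\kappa_s\langle g_s,X\rangle/(2K)$, $a_s\le1$ and $a_s\kappa_s\le1$. For $s\in\mathcal S_\beta$, we have $\kappa_s\in[2/5,1]$, and hence $a_s\gtrsim1$.

Let $\chi_s=\psi_s\mathbf 1\{\beta_s=\beta\}=\operatorname{sign}(z_s)\mathbf 1\{\beta_s=\beta,\ |z_s|>\kappa_s\}$. The following statistics are functions of $Y$:
$$N=\sum_s\chi_s^2,\qquad h=\sum_s\chi_su_s,\qquad \hat\Gamma=\sum_s\chi_s^2(u_su_s^{\mathrm T}-I).$$
Gaussian integration gives
$$\mathbb E[\langle h,U\rangle\mid\text{data}]=\frac1{2K}\sum_sa_s\langle g_s,X\rangle,\qquad \mathbb E[\hat\Gamma\mid\text{data}]=\Gamma:=\sum_sa_se_se_s^{\mathrm T}.\tag{7}$$

Outside a negligible event, all $|z_s|\le K$. Then $\chi_s\ne0$ forces $\|Dg_s\|>2$, which implies $\|g_s\|_M>\beta$ and $\langle e_s,U\rangle\ge-\delta$. Hence $\mathbb E[N\|U'\|]\le\beta\,\mathbb EN\lesssim mV$. Lemma 2 with $\phi=N\|x\|$ and $L=b\sqrt m$ now gives
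$$\mathbb E[N\|U\|]+\mathbb E[N\|U'\|]\lesssim mV.\tag{8}$$

**Step 2: The linear statistic.** Write $h=\sum_s|\chi_sz_s|e_s+h^\perp$. Given the data and all $(\beta_s,z_s)$, the vector $h^\perp$ is centred Gaussian with covariance at most $NI$. Outside a negligible event, therefore,
$$\|h\|\le KN+K\sqrt{mN}\le2K\sqrt{bN},\qquad \langle h,U\rangle_-\le Kb\delta+K\sqrt N\|U\|.$$
By (8),
$$\mathbb E\big[\|h\|\langle h,U\rangle_-\big]\lesssim b^2J+m\sqrt b\,V\lesssim\Lambda V .$$
Lemma 3, applied to $h\mathbf 1\{\|h\|\le2Kb\}$, gives $\mathbb E\langle h,U\rangle\lesssim\Delta$.

Since $|\langle g_s,X\rangle|\le\langle g_s,X\rangle+2\delta$, (7) implies $\mathbb E\sum_sa_s|\langle g_s,X\rangle|\lesssim\Delta$. Restricting to $\mathcal S_\beta$ and summing over $\beta$ yields
$$\mathcal L\lesssim\Delta.\tag{9}$$

**Step 3: Large values of the quadratic statistic.** Let $q(x)=x^{\mathrm T}\Gamma x/\|x\|$ and $Q_\beta=\mathbb Eq(U')$. Since $a_s\kappa_s\le1$,
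$$\mathbb Eq(U)\le\mathbb E\|\Gamma U\|\le\mathcal L\lesssim\Delta.\tag{10}$$
On the other hand, $\|U'\|\le\beta\ell(X')$ and Lemma 4 give
$$Q_\beta\ge\mathbb E\sum_s\frac{a_s\kappa_s^2\|g_s\|_M^2}{4K^2\beta m}\gtrsim\frac1m\mathbb E\sum_{s\in\mathcal S_\beta}\|g_s\|_M.\tag{11}$$
It remains to bound $Q_\beta$ from above.

Put $\lambda=K^3\sqrt{mb}$. Given the data and a unit vector $x$, the variable $x^{\mathrm T}(\hat\Gamma-\Gamma)x$ is a sum of $b$ independent centred variables of bounded subexponential norm. By Bernstein's inequality, its absolute value exceeds $\lambda/2$ with probability at most $2e^{-cK^3m}$. A union bound over a $1/4$-net of the sphere, of size at most $9^m$, shows that $\|\hat\Gamma-\Gamma\|\le\lambda$ outside a negligible event.

Consider
$$\phi(x,Y)=(\|\hat\Gamma x\|-\lambda\|x\|)_+\,\mathbf 1\{\|\hat\Gamma\|_F\le b+\sqrt m\lambda\}.$$
It satisfies the hypothesis of Lemma 2 with $L\lesssim\Lambda$: when the indicator is one, stack $\sqrt2\hat\Gamma$ and $\sqrt2\lambda I$ to form $P$. If $\|\hat\Gamma-\Gamma\|\le\lambda$, the indicator is one and
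$$(q(x)-2\lambda\|x\|)_+\le\phi(x,Y)\le\|\Gamma x\|.$$
Lemma 2 and (10) therefore give
$$\mathbb E(q(U')-2\lambda\|U'\|)_+\lesssim\Delta.\tag{12}$$

**Step 4: Small values of the quadratic statistic.** Let $A\in[2,1/\varepsilon]$ be a parameter. The hidden factors in this step do not depend on $A$. For $x\in\{U,U'\}$ and $\sigma\in\mathcal D$, put
$$\rho=AK\sqrt m\,\sigma,\qquad w=x+\sigma Z,\qquad \iota_\sigma=\mathbf 1\{\rho\le\|w\|\le4\rho\},$$
$$\theta=w^{\mathrm T}\Gamma w/\rho^2,\qquad \hat\theta=w^{\mathrm T}\hat\Gamma w/\rho^2,\qquad \Phi_\sigma(x)=\iota_\sigma\rho\min\{\hat\theta,2A\lambda\}.$$

Let $\bar N=\mathbb E[N\mid\text{data}]+\varepsilon$. Truncating the standard normals $z_s$ and $\langle u_s,w\rangle/\|w\|$ at $K$ shows two things. First, $\operatorname{tr}\Gamma\lesssim\bar N$. Second, given the data, $X'$ and $Z$ with $\iota_\sigma=1$, the variable $\hat\theta-\theta$ is centred and has variance $\lesssim\bar N$. By (8), $\mathbb E[\bar N\|x\|]\lesssim mV$.

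Outside a negligible event,
$$\|\sigma Z\|\le\rho/2,\qquad \sigma^2Z^{\mathrm T}\Gamma Z\le\rho^2\operatorname{tr}\Gamma/(A^2m).$$
Then $\iota_\sigma=1$ implies $\rho/2\le\|x\|\le5\rho$, so $\sum_\sigma\iota_\sigma\rho\le4\|x\|$. Conversely, $3\rho/2\le\|x\|\le3\rho$ implies $\iota_\sigma=1$. Some scale satisfies this condition unless $\|x\|<\frac32AK\sqrt m\,\varepsilon$, and in that case $q(x)\le b\|x\|\lesssim A\Lambda J$.

Since $\Gamma\succeq0$, each of $w^{\mathrm T}\Gamma w$ and $x^{\mathrm T}\Gamma x$ is at most twice the other plus $2\sigma^2Z^{\mathrm T}\Gamma Z$. Together these facts give
$$\mathbb E\sum_\sigma\iota_\sigma\rho\,\theta\lesssim\mathbb Eq(x)+V/A,\tag{13}$$
$$\mathbb E\min\{q(x),2\lambda\|x\|\}\lesssim\mathbb E\sum_\sigma\iota_\sigma\rho\min\{\theta,A\lambda\}+V/A+A\Lambda J.\tag{14}$$

We have the elementary inequalities
$$\min\{\theta,A\lambda\}+(\hat\theta-\theta)-\frac{(\hat\theta-\theta)^2}{A\lambda}\le\min\{\hat\theta,2A\lambda\}\le\hat\theta.\tag{15}$$
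After multiplication by $\iota_\sigma\rho$ and summation over $\sigma$, the squared term has mean $\lesssim mV/(A\lambda)\le V/A$.

Also, $\min\{\hat\theta,2A\lambda\}^2\le4A\lambda\theta+2(\hat\theta-\theta)^2$. With (13), this gives
$$\sum_\sigma\frac{\mathbb E\Phi_\sigma(x)^2}{\sigma}\lesssim A\sqrt m\big[A\lambda(\mathbb Eq(x)+V)+mV\big]\lesssim A^2\Lambda(\mathbb Eq(x)+V).\tag{16}$$

For $U'$, use (14) and the lower bound in (15). For $U$, use the upper bound in (15), followed by (13) and (10). Compare the two by (6) and (16), and add (12). The result is
$$Q_\beta\lesssim\Delta+V/A+A\Lambda J+A\sqrt{\Lambda J(Q_\beta+V)}.$$
Solving this quadratic inequality gives $Q_\beta\lesssim V/A+A^2\Delta$.

**Step 5: Conclusion.** Sum over $\beta$ and use (11). This gives
$$V\le c_1(V/A+A^2\Delta),$$
where $1\le c_1\lesssim1$ does not depend on $A$. Take $A=2c_1$, which is at most $1/\varepsilon$ for small $\varepsilon$. Then $V\lesssim\Delta=\sqrt{\Lambda JV}$, so $V\lesssim\Lambda J$. By (9), $\mathcal L\lesssim\Lambda J$. ∎

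## Appendix D

*Proof of Theorem 2.* We first show that
$$\mathrm{Loss}(\pi^\star,\omega)\lesssim m^{3/2}\sqrt b\,|\omega|\quad\text{for every instance }\omega.\tag{17}$$

**Step 1: An ideal Bayesian player.** Draw $\omega$ from a finitely supported prior. Let $\mathcal F_{k-1}$ be generated by the observations $Y_1,\dots,Y_{k-1}$ defined below. The player chooses the centre nearest to $\bar x_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$, so that $\|x_k-\bar x_k\|\le3\varepsilon$.

The vector $g_{k,s}=-\nabla H_{k,s}(x_k)$ exists almost surely, and
$$-\delta_k\le H_{k,s}(x_k)-H_{k,s}(X_k)\le\langle g_{k,s},X_k-\bar x_k\rangle+3\varepsilon .$$
Conditionally on $\mathcal F_{k-1}$, Theorem 1 therefore applies with $X=X_k-\bar x_k$ and $\delta=\delta_k+3\varepsilon$. Let $Y_k$ be the observation specified there. Summing over $k$ and using Lemma 1 bounds the expected loss by $\tilde{\mathcal O}(m^{3/2}\sqrt b\,\mathbb E|\omega|)$.

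**Step 2: Simulation from the reports.** Fix a convex $1$-Lipschitz function $H$, a centre $c_k$ and a unit vector $v$. Convexity gives
$$0\le\frac{H(x_k+\mu_2v)-H(x_k)}{\mu_2}-\langle\nabla H(x_k),v\rangle\le\langle\nabla H(x_k+\mu_2v)-\nabla H(x_k),v\rangle.\tag{18}$$
The laws of $x_k$ and $x_k+\mu_2v$ have total variation distance at most $1-(1-\mu_2/\mu_1)^m\le\nu/2$. The right side of (18) thus has mean at most $\nu$.

The actual player chooses the $v_{k,s}\in\mathcal U$ nearest to $d_s/\|d_s\|$. It computes $\psi_s$ with $-\|d_s\|\hat y_{k,s}$ in place of $\langle g_{k,s},d_s\rangle$. On histories that are impossible for the ideal player, it acts arbitrarily.

Lemma 4 gives $\mathbb E\|d_s\|\le3m^{3/2}/\varepsilon\le\varepsilon^{-2}$. The net, the rounding and (18) therefore cause a mean error of at most $3\nu\varepsilon^{-2}=3\varepsilon^2$. So the error exceeds $\varepsilon$ with probability at most $3\varepsilon$.

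A centred Gaussian density is at most $1/4$ outside $[-1,1]$. Hence $\langle g_{k,s},d_s\rangle$ is within $\varepsilon$ of $\pm2K$ with probability at most $\varepsilon$.

Couple the two players until their first disagreement. They disagree with probability at most $4\varepsilon\bar kb$, so their expected losses differ by at most $16\varepsilon(\bar kb)^2\le16$. Conditionally on all $(\beta_s,u_s)$, the actual player is a rule.

**Step 3: Minimax.** By Steps 1 and 2, there is a number $\Xi\lesssim m^{3/2}\sqrt b$ such that, for every finitely supported prior, some rule has $\mathbb E[\mathrm{Loss}-\Xi|\omega|]\le0$.

By von Neumann's minimax theorem, any finite collection of the closed sets $\{\pi:\mathrm{Loss}(\pi,\omega)\le\Xi|\omega|\}$ has a common point. The simplex of distributions on rules is compact, so all these sets have a common point. This proves (17).

**Step 4: The network.** A stage lasts $pb\ge\tau$ rounds, so the reports of stage $k$ are ready for stage $k+2$.

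An averaging error of at most $\varepsilon^5=\varepsilon\nu$ can change a report only if $y_{k,s}/\nu+\xi_{k,s}$ is within $\varepsilon$ of an integer. This has probability $2\varepsilon$ per slot. At an extra regret of at most $4n(T+1)\varepsilon\bar kb\le4n$, we may therefore assume that all nodes compute the exact reports.

Pad the horizon with zero costs and a constant minimizer. Let $H_{k,s}$ be the mean of $F_t/n$ over slot $s$ of stage $k$. Let $X_k$ be the first minimizer of stage $k$, and let $\delta_k$ be the path variation within that stage. Throughout the stage,
$$F_t(X_k)\le F_t(x_t^\star)+n\delta_k .$$
The odd stages and the even stages thus form two instances of the game, each of size at most $1+2\mathcal C_T$. Consequently,
$$\mathcal R_j^d(T)\le np\big[\mathrm{Loss}(\pi^\star,\omega_{\rm odd})+\mathrm{Loss}(\pi^\star,\omega_{\rm even})\big]+npb\,\mathcal C_T+4n .$$
Now (17) and $p\le\tau/b+1$ give (2). The cases $\tau\le m$, $m\le\tau\le m^2$ and $\tau\ge m^2$ give (3). ∎

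## Appendix E

*Proof of Theorem 3(b).* The lower bound is part (a). For the upper bound, use flooding with $\tau=nB\ge m^2$. The first term of $\mathcal M$ is trivial, and the third follows from (3).

The second term matters only when $\tau S\le T$, and it follows from the standard analysis of online gradient descent [21]. Take $b=m$. Replace the rule by projected gradient descent on $(1-\varepsilon)\Omega$, with step size $\eta$ and estimate $\hat g_k=\sum_sy_{k,s}v_{k,s}$. Here the $v_{k,s}$ are independent uniform coordinate vectors.

Given $x_k$, the vector $\sum_s\langle\nabla H_{k,s}(x_k),v_{k,s}\rangle v_{k,s}$ has mean $\frac1m\sum_s\nabla H_{k,s}(x_k)$ and second moment at most $2$. By (18), its distance from $\hat g_k$ has mean at most $m\nu$ and mean square at most $2m^2\nu$.

For each parity of $k$, telescoping squared distances gives
$$\sum_k\langle\hat g_k,c_k-(1-\varepsilon)X_k\rangle\le\frac{2S}{\eta}+\frac\eta2\sum_k\|\hat g_k\|^2 .$$
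There are $\mathcal O(T/\tau)$ stages, each of at most $2\tau$ rounds. With $\eta=\sqrt{\tau S/T}$, the regret is $\mathcal O(n\sqrt{\tau TS}+n\tau S)=\mathcal O(n\sqrt{\tau TS})$. ∎
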